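\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\WS}{\mathscr W_\Sigma}
\newcommand{\one}{\mathbf 1}

\title{Backpropagation and gradient training in the deep-layer limit of the basic forward-backward-splitting induced network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks unrolled from the forward-backward-splitting (FBS) algorithm approach a differential inclusion as their depth grows. In this paper, we determine the limit of backpropagation for the basic FBS-network with soft thresholding. In general it is not the adjoint equation of the inclusion. Backpropagation converges in law to a random adjoint equation: whenever an entry of the state passes through zero, an independent coin decides whether the corresponding adjoint entry is kept or erased. The probability of keeping it is exactly the factor that appears in the true adjoint equation, so the limit is unbiased. The required nondegeneracy conditions are proved for almost every parameter. We deduce that network training converges in law to an unbiased stochastic gradient method for the limit learning problem. This holds for layerwise parameters and finite training sets under an arbitrarily small perturbation of the updates, and for shared parameters and continuously distributed data with no perturbation. An example shows that local minimizers need not approach stationary points of the limit problem.
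\end{abstract}

\section{Introduction}

In this paper, we ask what becomes of the training algorithm of the basic FBS-network when the number of layers tends to infinity. This network, studied by Lin and Wu \cite{LW1,LW2}, is obtained by unrolling the FBS iteration and giving each layer its own parameters. We treat its standard instance, in which the regularizer is the $\ell^1$ norm and the activation is soft thresholding, as in LISTA \cite{GL}.

For residual networks, deep-layer limits are understood at several levels. The forward pass approaches an ordinary differential equation \cite{E,HR}, and suitably regularized learning problems $\Gamma$-converge \cite{TvG}. Limits of the training dynamics are also known in a range of regimes \cite{AN,SAP,MWSB,CCM}. For the basic FBS-network, Lin and Wu proved that the forward pass approaches a differential inclusion \cite{LW1}, and that global minimizers over compact admissible sets accumulate at minimizers of the limit problem \cite{LW2}.

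However, networks are trained by backpropagation, and the results for residual networks do not apply here, because the limit vector field is discontinuous in the state. What is known about such systems is largely negative. Stewart and Anitescu \cite{SA} showed that differentiating a time-stepping scheme gives errors that do not vanish with the step size, and Nurkanovi\'c, Albrecht and Diehl \cite{NAD} exhibited the resulting spurious local minima. The available remedies modify the scheme, by smoothing \cite{SA,LL} or by locating the switching times \cite{FESD}. To our knowledge, the limit of the derivatives of the unmodified scheme has not been identified.

The mechanism behind our answer is as follows. Let an entry of the limit state pass upward through zero with drift $f$ and threshold $\theta<f$. Its speed drops from $f+\theta$ to $f-\theta$, so the true adjoint is multiplied by the classical saltation factor $\kappa=(f-\theta)/(f+\theta)$ \cite{Fil}. In the network, either some layer lands on zero and backpropagation erases this adjoint entry, or no layer does and the entry is kept. The factor is therefore $0$ or $1$, and never $\kappa$. Our contributions are the following.
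\begin{itemize}
\item We prove that, for random data or a random parameter, these factors become independent Bernoulli variables whose means are the saltation factors. This gives the limit law of backpropagation. In particular, its average over the data converges to the true gradient of the limit risk (Theorem \ref{thm:bp}).
\item We prove that the transversality and nonresonance conditions behind this law hold for almost every parameter (Theorem \ref{thm:generic}).
\item We show, in two training settings, that the iterates converge in law to an explicit unbiased stochastic gradient method for the limit problem (Theorem \ref{thm:train}). No assumption is made on the trajectories met during training.
\end{itemize}

Section \ref{sec:form} sets up the forward and backward systems. Sections \ref{sec:bp} and \ref{sec:train} treat backpropagation and training, respectively. Section \ref{sec:ex} works out an example, and Section \ref{sec:con} contains concluding remarks.

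\section{Backpropagation for the basic FBS-network and its deep-layer limit system}\label{sec:form}

\subsection{The basic FBS-network}

We store a batch of $J$ samples as the columns of the observation $b\in\R^{m\times J}$, the initial state $x^0\in\R^{n\times J}$ and the label $y\in\R^{n\times J}$. We call $\xi=(x^0,b)$ the input. Entries of the state carry a single index $i=(a,j)$, and $|\cdot|$ is the Euclidean norm. To keep the step size $\alpha$ and the weight $\lambda$ positive, we use the parameter $w=(A,\log\alpha,\log\lambda)\in\R^d$, where $A\in\R^{m\times n}$ and $d=mn+2$. Put
\[
f(w,x,b)=\alpha A^\top(b-Ax),\qquad \theta(w)=\alpha\lambda,\qquad W(w)=\alpha A^\top A .
\]
Thus $f_i=\alpha A_a^\top(b_j-Ax_j)$, where $A_a$, $b_j$, $x_j$ denote columns.

Let $h=T/N$ and $t_k=kh$. For $w\in L^\infty([0,T];\R^d)$, let $w^k$ be its mean over $[t_k,t_{k+1})$, and let $\mathcal Q_Nw$ be the step function with these values. The $N$-layer network and its deep-layer limit system are
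\begin{align}
x^{k+1}&=\mathcal S_{h\theta(w^k)}\big(x^k+hf(w^k,x^k,b)\big),\qquad k=0,\dots,N-1,\label{net}\\
\dot x(t)&\in f(w(t),x(t),b)-\theta(w(t))\,\partial\|x(t)\|_1,\qquad x(0)=x^0,\label{inc}
\end{align}
where $\mathcal S_c(v)=\sgn(v)(|v|-c)_+$ and $\|\cdot\|_1$ are taken entrywise.

Given a loss $\mathcal L$, a regularization function $\mathcal H$ and the law $\mu$ of a batch $(\xi,y)$, the limit learning problem is to minimize
\[
\mathcal J(w)=\mathcal F(w)+\int_0^T\mathcal H(w(t))\,dt,\qquad \mathcal F(w)=\int\mathcal L(x(T);y)\,d\mu .
\]
The network objective $\mathcal J_N$ uses $x^N$ and $\mathcal Q_Nw$ instead. A Dirac mass $\mu$ corresponds to full-batch training on a finite set.

Let $D^k$ be the diagonal projection onto the entries with $x^{k+1}_i\ne0$, and let $B(w,x,\sigma)=\partial_w[f(w,x,b)-\theta(w)\sigma]$. Backpropagation computes
\begin{equation}\label{bp}
\begin{gathered}
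p^{N-1}=D^{N-1}\nabla_x\mathcal L(x^N;y),\qquad p^{k-1}=D^{k-1}\big(I-hW(w^k)\big)p^k,\\
g^k=B(w^k,x^k,\sgn x^{k+1})^\top p^k .
\end{gathered}
\end{equation}
The step function $g_N$ with values $g^k$ is the \emph{backpropagated gradient}. It is the $L^2$ gradient of $w\mapsto\mathcal L(x^N;y)$ whenever no argument of $\mathcal S$ lies at a kink.

The next lemma collects forward estimates of the type established in \cite{LW1}. A short proof is given in the appendix.

\begin{lemma}\label{lem:fwd}
For parameters in a bounded subset of $L^\infty$, the inclusion \eqref{inc} has a unique solution, and $|x|$, $|\dot x|$, $|x^k|$ are at most $C(1+|\xi|)$. Two solutions satisfy
\begin{gather}
\tfrac{d}{dt}|\tilde x_i-x_i|\le|\tilde f_i-f_i|+|\tilde\theta-\theta|,\label{mono}\\
\|\tilde x-x\|_\infty\le C|\tilde\xi-\xi|+C(1+|\xi|)\|\tilde w-w\|_{L^1}.\label{lip}
\end{gather}
If $w_N\to w$ boundedly in $L^1$ and $\xi_N\to\xi$, then the network states satisfy $\max_k|x^k-x(t_k)|\to0$.
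\end{lemma}

\subsection{The masked adjoint equation}

Let $\Sigma\subset[0,T]$ be a finite set containing $0$ and $T$. Let $\WS$ be the separable Banach space of parameters that are $C^1$ up to the boundary on each component of $[0,T]\setminus\Sigma$. We write $w_N\Rightarrow w$ if $(w_N)$ is bounded in $L^\infty$ and converges to $w\in\WS$ locally uniformly off $\Sigma$. In that case also $\mathcal Q_Nw_N\Rightarrow w$.

Fix $w\in\WS$ and $\xi$. Along the solution of \eqref{inc}, put $G_i(t)=|f_i(t)|-\theta(t)$. A zero of some $G_i$ is a \emph{threshold time}. Entry $i$ \emph{arrives} at $\tau>0$ if $x_i(\tau)=0$ and $x_i\neq0$ on some interval $(\tau-\delta,\tau)$. An arrival is a \emph{crossing} if $G_i(\tau)>0$, and a \emph{capture} if $G_i(\tau)<0$.

\begin{definition}
The pair $(w,\xi)$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] The one-sided limits of each $G_i$ at points of $\Sigma$ are nonzero, and every zero $t_*$ of $G_i$ satisfies $\liminf_{t\to t_*}|G_i(t)|/|t-t_*|>0$.
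\item[(R2)] No arrival occurs at a threshold time or at a point of $\Sigma$.
\item[(R3)] At the time of a crossing, no other entry arrives.
\end{itemize}
\end{definition}

Under (R1) there are finitely many threshold times. On an interval off $\Sigma$ where $G_i>0$, the entry $x_i$ is strictly monotone. Where $G_i<0$, its modulus decreases until it vanishes, and then stays zero. Hence the \emph{event set} $E$, consisting of $\Sigma$, the threshold times and the arrival times, is finite. On each component of $[0,T]\setminus E$, an entry is either nowhere zero, or is \emph{stuck}, meaning that $x_i=0$ and $G_i<0$. For a regular pair, if $x_i(t)=0$ at some $t>0$, then entry $i$ crosses at $t$, is captured at $t$, or is stuck just before $t$.

List the crossings of a regular pair as $(i_l,\tau_l)$ with $\tau_1<\dots<\tau_q$, and set
\[
v_l=\dot x_{i_l}(\tau_l-),\qquad
\kappa_l=\frac{|f_{i_l}(\tau_l)|-\theta(\tau_l)}{|f_{i_l}(\tau_l)|+\theta(\tau_l)}\in(0,1).
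\]
Let $P(t)$ be the diagonal projection onto the entries with $x_i(t)\ne0$. For $\epsilon\in[0,1]^q$ and $t\in E$, let $M^\epsilon(t)$ equal $P(t)$, except that its $i_l$-th diagonal entry is $\epsilon_l$ when $t=\tau_l$. The \emph{masked adjoint equation} and the masked gradient are
\begin{equation}\label{adj}
\begin{gathered}
p^\epsilon(T-)=P(T)\nabla_x\mathcal L(x(T);y),\qquad \dot p^\epsilon=PWp^\epsilon\ \text{ off }E,\\
p^\epsilon(t-)=M^\epsilon(t)p^\epsilon(t+)\ \text{ on }E\cap(0,T),\qquad g^\epsilon=B(w,x,\sgn x)^\top p^\epsilon .
\end{gathered}
\end{equation}
For $\epsilon\in\{0,1\}^q$ put $\beta(\epsilon)=\prod_l\kappa_l^{\epsilon_l}(1-\kappa_l)^{1-\epsilon_l}$, and put $\beta(\epsilon)=0$ for strings of any other length. We denote by $\hat\epsilon$ a random vector with law $\beta$. Since $g^\epsilon$ is affine in each $\epsilon_l$,
\begin{equation}\label{mean}
\sum_\epsilon\beta(\epsilon)\,g^\epsilon=g^\kappa .
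\end{equation}

The \emph{window} of $\tau_l$ is the closed interval centered at $\tau_l$ whose radius is half the distance from $\tau_l$ to the rest of $E$. The \emph{mask of a network}, $\epsilon_N\in\{0,1\}^q$, is defined by $\epsilon_{N,l}=1$ if and only if $x^k_{i_l}\ne0$ for every $t_k$ in this window.

We also need the sensitivity to a scaling of the input. Let $z^\epsilon$ solve
\begin{equation}\label{tan}
z^\epsilon(0)=x^0,\qquad \dot z^\epsilon=Pf(w,z^\epsilon,b)\ \text{ off }E,\qquad z^\epsilon(t+)=M^\epsilon(t)z^\epsilon(t-)\ \text{ on }E\cap(0,T),
\end{equation}
and put $\Omega_l(\epsilon)=-z^\epsilon_{i_l}(\tau_l-)/v_l$ and $\omega_l=\Omega_l(\kappa)$. One may think of $\omega_l$ as the velocity of $\tau_l$ when $\xi$ is scaled.

\begin{definition}
The pair $(w,\xi)$ is \emph{generic} if it is regular and $\omega_1,\dots,\omega_q$ are linearly independent over $\mathbb Q$. The parameter $w$ is \emph{$\mu$-generic} if $(w,\xi)$ is generic for $\mu$-a.e.\ $\xi$.
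\end{definition}

Let $u_\lambda\in\R^d$ be the unit vector of the coordinate $\log\lambda$. Both \eqref{net} and \eqref{inc} satisfy
\begin{equation}\label{scale}
x(w,s\xi)=s\,x(w-u_\lambda\log s,\xi),\qquad s>0 .
\end{equation}
So the pairs $(w,s\xi)$ and $(w-u_\lambda\log s,\xi)$ have the same events, masks, $\kappa_l$ and $\omega_l$.

\subsection{Assumptions and further notations}

We assume throughout that
\begin{itemize}
\item[(A1)] $\mathcal L$ is $C^1$ with a globally Lipschitz gradient, and $\mathcal H\in C^2(\R^d)$;
\item[(A2)] $\mu$ has finite second moments, and every input considered satisfies $b_j\ne0$ and $b_j\neq\pm b_{j'}$ for $j\ne j'$.
\end{itemize}
These cover the mean square error with quadratic weight decay. Where stated, we also assume that
\begin{itemize}
\item[(A3)] under $\mu$, the conditional law of $|\xi|$ given $\xi/|\xi|$ has a density.
\end{itemize}
For example, (A3) holds if $x^0=0$ and the observations contain additive nondegenerate Gaussian noise.

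A Borel probability measure on $\WS$ is called \emph{diffuse} if its null sets are invariant under translation by every $C^\infty$ function. Let $\zeta$ be an integrated Brownian motion in $\R^d$ plus an independent affine function with standard Gaussian coefficients. By the Cameron--Martin theorem, $\bar w+\sigma\zeta$ has a diffuse law for every $\bar w\in\WS$ and every $\sigma>0$, however small.

\section{Convergence properties of backpropagation}\label{sec:bp}

\subsection{Linearization of the network and of the limit system}

We begin with three lemmas on regular pairs.

\begin{lemma}[Stability of the events]\label{lem:stab}
Let $(w,\xi)$ be regular. Let $\tilde w$ be sufficiently close to $w$ in $\WS$ and $\tilde\xi$ sufficiently close to $\xi$, with $\tilde x^0$ vanishing at the same entries as $x^0$. Put $\rho=\|\tilde w-w\|_\infty+|\tilde\xi-\xi|$. Then $(\tilde w,\tilde\xi)$ is regular. Its crossings, captures and zeros of each $\tilde G_i$ correspond one to one to those of $(w,\xi)$ and are displaced by $O(\rho)$. Moreover, $\|\tilde g^\epsilon-g^\epsilon\|_{L^1}=O(\rho)$.
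\end{lemma}

\begin{proof}
By \eqref{lip}, $\tilde x-x$ and $\tilde G_i-G_i$ are uniformly $O(\rho)$. On a compact set disjoint from $E$, we have $\sgn\tilde x=\sgn x$ for small $\rho$. This is clear for nonzero entries. Where $x_i$ is stuck, $|\tilde x_i|$ is $O(\rho)$ and, on a slightly larger interval, decreases at a rate bounded below until it vanishes. It remains to inspect a small interval $I$ around each $t_*\in E$.

If $t_*\in\Sigma$, each $\tilde G_i$ has a strict sign on each side of $t_*$. An entry with $x_i(t_*)=0$ is stuck just before $t_*$, or else $t_*=0$. The same then holds for $\tilde x_i$, which therefore has no arrival in $I$.

If $t_*$ is an arrival time, each $\tilde G_i$ has a strict sign on $I$. Stuck entries remain stuck. An arriving entry approaches zero with speed bounded below, so it arrives exactly once, within $O(\rho)$ of $t_*$.

Let $t_*$ be a threshold time. We claim that $x$ is differentiable at $t_*$, and that $\dot{\tilde x}$ is uniformly close to $\dot x(t_*)$ on $I$ when $I$ and $\rho$ are small. This is clear if $x_i(t_*)\neq0$. Otherwise $x_i$ is stuck before $t_*$, so $\tilde x_i$ vanishes at the left end of $I$. If $G_i(t_*)<0$, it stays zero. If $G_i(t_*)=0$, say $f_i(t_*)=\theta(t_*)$, then $\tilde f_i+\tilde\theta>0$ keeps $\tilde x_i\ge0$ on $I$. Thus $\dot{\tilde x}_i\in\{0,\tilde f_i-\tilde\theta\}$ a.e., which is small. The same applies to $x$ itself, and the claim follows.

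Consequently, each $G_i$ vanishing at $t_*$ is differentiable there, with $\dot G_i(t_*)\ne0$ by (R1), and the derivative of $\tilde G_i$ is close to $\dot G_i(t_*)$ a.e.\ on $I$. So $\tilde G_i$ has exactly one zero in $I$. This zero satisfies (R1) and lies within $O(\rho)$ of $t_*$. If the entry was stuck, it leaves zero at this time and does not return within $I$.

Finally, outside intervals of radius $O(\rho)$ around $E$, the coefficients of \eqref{adj} for the two pairs differ by $O(\rho)$. Across the interval around $t_*$, both adjoints are multiplied by $M^\epsilon(t_*)+O(\rho)$. This gives the last assertion.
\end{proof}

In particular, the regular pairs form a Borel set, on which the objects of Section \ref{sec:form} are Borel functions.

\begin{lemma}[Reduction to the masks]\label{lem:red}
Let $(w,\xi)$ be regular, $w_N\Rightarrow w$ and $s_N\to1$. Run the network with parameter $w_N$ and input $s_N\xi$. Let $z_N$ be the step function defined by
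\begin{equation}\label{dtan}
z^0=x^0,\qquad z^{k+1}=D^k\big(z^k+hf(w_N^k,z^k,b)\big).
\end{equation}
Then $g_N-g^{\epsilon_N}$ and $z_N-z^{\epsilon_N}$ are bounded and tend to zero locally uniformly off $E$.
\end{lemma}

\begin{proof}
Boundedness follows from $\|D^k\|\le1$. Passing to subsequences, we may assume that $\epsilon_N=\epsilon$ is constant.

On a compact set disjoint from $E$, we have $\sgn x^{k+1}=\sgn x(t_k)$ for large $N$. For nonzero entries this is Lemma \ref{lem:fwd}. A stuck entry is $o(1)$ and satisfies $|x_i^{k+1}|\le(|x^k_i|-ch)_+$ on a slightly larger interval, so it vanishes after a time $o(1)$. In particular, the windows of $(w,\xi)$ and of $(w,s_N\xi)$ give the same mask for large $N$. On such a compact set, \eqref{bp} and \eqref{dtan} are Euler schemes for the linear equations in \eqref{adj} and \eqref{tan}, with uniformly convergent coefficients.

Now consider the layers within a small distance $\delta$ of some $t_*\in E$, $t_*>0$. Their total effect on $p$ or $z$ is multiplication by $\prod_kD^k$, up to an error $O(\delta)$. For large $N$, the $i$-th diagonal entry of this product is $1$ if $x_i(t_*)\ne0$. It is $0$ if $x_i$ is stuck on one side of $t_*$, and it is $\epsilon_l$ at the $l$-th crossing. So the product equals $M^\epsilon(t_*)$. Near $t_*=0$ the product leaves $x^0$ unchanged. Let $N\to\infty$ and then $\delta\to0$.
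\end{proof}

The next lemma is the classical saltation formula \cite{Fil,SA} in the form that we need.

\begin{lemma}[The true gradient]\label{lem:true}
If $(w,\xi)$ is regular, then $\mathcal L(x(T);y)$ is Fr\'echet differentiable at $w$ as a function on $L^\infty$, with derivative $\phi\mapsto\int_0^Tg^\kappa\cdot\phi\,dt$.
\end{lemma}

\begin{proof}
Let $\tilde w=w+\rho\phi$ with $\|\phi\|_\infty\le1$ and $\rho\to0$. All estimates will be uniform in $\phi$. The quotient $\Delta=(\tilde x-x)/\rho$ is bounded by \eqref{lip}. Let $Y$ solve
\[
Y(0)=0,\qquad \dot Y=P(-WY+B\phi)\ \text{ off }E,\qquad Y(t+)=M^\kappa(t)Y(t-).
\]
Outside the $\delta$-neighborhood of $E$, the signs of $\tilde x$ and $x$ agree for small $\rho$, as in Lemma \ref{lem:stab}. There $\Delta$ satisfies the equation for $Y$ up to $O(\rho)$. We claim that, for $t_*\in E$,
\[
\Delta(t_*+\delta)=M^\kappa(t_*)\Delta(t_*-\delta)+O(\delta)+o(1),
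\]
with the times truncated to $[0,T]$. By \eqref{mono}, $|\Delta_i|$ grows at a bounded rate. This settles $t_*=0$ and the entries stuck before $t_*$. For an entry stuck after $t_*$, we have $\Delta_i(t_*+\delta)=0$. If $x_i(t_*)\ne0$, then $\dot\Delta_i$ is bounded.

At a crossing, say upward, $\tilde x_i$ is strictly increasing and has a single zero $\tilde\tau$ near $t_*=\tau_l$. Comparing the two entries at the earlier of their zeros gives
\[
(\tilde\tau-\tau_l)/\rho=-\Delta_i(t_*-\delta)/v_l+O(\delta)+o(1).
\]
Between the two zeros their velocities differ by $2\theta(\tau_l)+o(1)$, and elsewhere by $O(\rho)$. Hence $\Delta_i$ is multiplied by $1-2\theta(\tau_l)/v_l=\kappa_l$, up to the stated error. This proves the claim, and so $\Delta(T)-Y(T-)\to0$. Finally, $\langle p^\kappa,Y\rangle$ has no jumps and has derivative $g^\kappa\cdot\phi$.
\end{proof}

\subsection{Equidistribution of the masks}

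A mask is decided by the position of a crossing between two layers, and this position depends on the earlier masks. We remove the dependence with a corrector, as in periodic homogenization, and then apply Weyl's criterion. No rate of convergence of $w_N$ is required, which will matter in Section \ref{sec:train}.

\begin{lemma}\label{lem:equi}
Let $(w,\xi)$ be generic and $w_N\Rightarrow w$. Let $U_N$ be intervals whose endpoints tend to $1$, with $|U_N|/h\to\infty$. If $s$ is uniform on $U_N$, then the mask $\epsilon_N(s)$ of the network with input $s\xi$ converges in law to $\hat\epsilon$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} We attach a phase to each crossing. Fix $l$ and write $i=i_l$. We treat an upward crossing, the other case being symmetric. Write $f^k_i$ and $\theta^k$ for the values in layer $k$. For large $N$ and all $s\in U_N$, we have $f^k_i-\theta^k\ge c>0$ in the window of $\tau_l$. There $x^k_i$ increases strictly from negative to positive values. Let $k=k(s)$ be the last index in the window with $x^k_i<0$, and put
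\[
\varphi_l=\frac{-x^k_i}{h(f^k_i+\theta^k)},\qquad \Phi_l(s)=k+\varphi_l .
\]
By \eqref{net}, the inequality $x_i^{k+1}\ge0$ says that $\varphi_l\in(0,1]$. Also,
\begin{equation}\label{phase}
\epsilon_{N,l}=1\iff x^{k+1}_i>0\iff\varphi_l<\frac{f^k_i-\theta^k}{f^k_i+\theta^k}=\kappa_l+o(1),
\end{equation}
uniformly in $s$.

The states are continuous and piecewise affine in $s$, with finitely many pieces. Where $k(s)$ switches between $k$ and $k+1$, we have $x^k_i+h(f_i^k+\theta^k)=x_i^{k+1}=0$, and both formulas give $\Phi_l=k+1$. Thus $\Phi_l$ is continuous and piecewise smooth. Apart from finitely many $s$, the derivative $\partial_sx^k$ solves \eqref{dtan}. Therefore
\begin{equation}\label{speed}
h\Phi_l'(s)=-\frac{z^k_i}{f^k_i+\theta^k}+O(h)=\Omega_l(\epsilon_N(s))+o(1)
\end{equation}
uniformly on $U_N$. For the second equality we use Lemma \ref{lem:red} at time $\tau_l-\delta$. From that time up to layer $k(s)$, entry $i$ is negative, so $z_i$ changes by only $O(\delta)$.

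\textbf{Step 2:} We construct the corrector. The difference $z^\epsilon-z^\kappa$ starts from zero and solves the homogeneous version of \eqref{tan} with mask $\kappa$. At each $\tau_{l'}$ it has the additional jump $(\epsilon_{l'}-\kappa_{l'})z^\epsilon_{i_{l'}}(\tau_{l'}-)$ in entry $i_{l'}$. By linearity there are constants $c_{ll'}$, independent of $\epsilon$, such that
\begin{equation}\label{duh}
\Omega_l(\epsilon)=\omega_l+\sum_{l'<l}c_{ll'}(\epsilon_{l'}-\kappa_{l'})\,\Omega_{l'}(\epsilon).
\end{equation}
The function $\one_{(0,\kappa_l)}-\kappa_l$ has mean zero on $(0,1)$, so it has a Lipschitz $1$-periodic primitive $\psi_l$. Define
\[
\Theta_l=\Phi_l-\sum_{l'<l}c_{ll'}\,\psi_{l'}(\Phi_{l'}).
\]
The map $(\Phi_1,\dots,\Phi_l)\mapsto(\Theta_1,\dots,\Theta_l)$ translates each coordinate by a function of the preceding ones. Hence it is a homeomorphism of the torus $(\R/\mathbb Z)^l$ that preserves the uniform measure.

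\textbf{Step 3:} We show by induction on $l$ that $(\Phi_1,\dots,\Phi_l)$ is asymptotically uniform on the torus. Suppose that this holds for $l-1$. By \eqref{phase}, with probability tending to one,
\[
\psi_{l'}'(\Phi_{l'})=\epsilon_{N,l'}-\kappa_{l'}\qquad\text{for all }l'<l .
\]
Together with \eqref{speed} and \eqref{duh}, this shows that $h\Theta_{l'}'\to\omega_{l'}$ in probability for all $l'\le l$. These functions are uniformly bounded, so the convergence also holds in mean. For $\mathbf k\in\mathbb Z^l\setminus\{0\}$ we obtain
\[
(\mathbf k\cdot\omega)\,\E\, e^{2\pi\mathrm i\,\mathbf k\cdot\Theta}
=\frac1{|U_N|}\int_{U_N}h\,(\mathbf k\cdot\Theta')\,e^{2\pi\mathrm i\,\mathbf k\cdot\Theta}\,ds+o(1)
=O\Big(\frac h{|U_N|}\Big)+o(1),
\]
because the integrand is an exact derivative. Since $\mathbf k\cdot\omega\ne0$, all nontrivial Fourier coefficients tend to zero. So $(\Theta_1,\dots,\Theta_l)$ is asymptotically uniform, and by Step 2 so is $(\Phi_1,\dots,\Phi_l)$. The case $l=q$ and \eqref{phase} prove the lemma.
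\end{proof}

\begin{proposition}\label{prop:ray}
Let $w_N\Rightarrow w$ and fix $\xi$. Let $O$ be the set of $s>0$ for which $(w,s\xi)$ is generic, and let $\beta_s$ be the corresponding Bernoulli law. For every finite $0$--$1$ string $\epsilon$, the function $\one\{\epsilon_N(s)=\epsilon\}$ converges to $\beta_s(\epsilon)$ weakly-$*$ in $L^\infty(O)$.
\end{proposition}

\begin{proof}
The set of regular $s$ is open by Lemma \ref{lem:stab}. Let $\varrho$ be a weak-$*$ limit on this set along a subsequence, and let $s_0\in O$ be a Lebesgue point of $\varrho$. Let $I_\nu$ be the interval of radius $1/\nu$ around $s_0$. Choose $N_\nu\ge\nu^2$ in the subsequence so that the means of $\one\{\epsilon_{N_\nu}=\epsilon\}$ and of $\varrho$ over $I_\nu$ differ by at most $1/\nu$. Lemma \ref{lem:equi}, applied to $(w,s_0\xi)$, gives $\varrho(s_0)=\beta_{s_0}(\epsilon)$.
\end{proof}

\subsection{Almost every parameter is generic}

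\begin{theorem}[Genericity]\label{thm:generic}
Let $\gamma$ be a diffuse measure on $\WS$. For every input $\xi$ as in (A2), the pair $(w,\xi)$ is generic for $\gamma$-a.e.\ $w$. Consequently, $\gamma$-a.e.\ $w$ is $\mu$-generic.
\end{theorem}

\begin{proof}
The second assertion follows from the first by Fubini's theorem. We prove the first in five steps.

\textbf{Step 1:} We give a criterion for null sets, in the spirit of Aronszajn \cite{Ar}. For each interval $I$ with rational endpoints, fix a smooth $\chi_I$ with values in $[0,1]$, supported in $I$ and equal to $1$ on the middle half of $I$. A \emph{bump} is a function $\chi u$ with $\chi=\chi_I$ and $u\in\mathbb Q^d$. We write $w_s=w+s\chi u$.

A \emph{defect} is a Borel property of $(w,t)$; only countably many will occur. A defect of $w$ at $t_*$ is \emph{removable} if there are a bump and a rational open interval $I'\ni t_*$ such that, for a.e.\ small $s>0$, the parameter $w_s$ has this defect nowhere in $I'$. We claim that $\gamma$-a.e.\ $w$ has no removable defect.

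Fix the defect, $I'$, the bump and an integer $\nu\ge1$. The set $\mathcal B$ of parameters with this defect somewhere in $I'$ is analytic. So $\mathcal B$ is universally measurable, and by Fubini's theorem so is
\[
\mathcal B'=\{w\in\mathcal B:\ w_s\notin\mathcal B\text{ for a.e. }s\in(0,1/\nu)\}.
\]
On a line parallel to the bump, $\mathcal B'$ contains no density point of itself, so it is Lebesgue null there. Hence $\gamma(\mathcal B'-s\chi u)=0$ for a.e.\ $s$, and $\gamma(\mathcal B')=0$ because $\gamma$ is diffuse. A countable union proves the claim.

We use two placements of a bump at a small scale $\delta$. A \emph{centered} bump is supported in $(t_*-\delta,t_*+\delta)$ and has $\chi=1$ near $t_*$. An \emph{earlier} bump has compact support in $(t_*-\delta,t_*)$ and $\int\chi\ge\delta/4$. In both cases \eqref{lip} gives
\begin{equation}\label{small}
\|x_s-x_{s'}\|_\infty\le C\delta|s-s'|,\qquad |s|,|s'|\le1,
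\end{equation}
with $C$ independent of $\delta$. We always fix a small $\delta$ first and then let $s\downarrow0$.

\textbf{Step 2:} We prove (R1). Let $G_i$, or one of its one-sided limits, vanish at $t_*$. Take a centered bump with $u=u_\lambda$. Near $t_*$,
\[
G_{i,s}(t)=|f_i(w(t),x_s(t),b)|-e^s\theta(t).
\]
By \eqref{small}, $G_{i,s}(t)-G_{i,s'}(t)\ge c(s'-s)$ for $-1\le s<s'\le1$. This removes a vanishing limit at a point of $\Sigma$.

If $t_*\notin\Sigma$, then $G_{i,s}$ is also Lipschitz in $t$ near $t_*$. So its zero set there is the graph $s=\varsigma(t)$ of a Lipschitz function, and $|G_{i,\varsigma(t)}(t')|\ge c|\varsigma(t')-\varsigma(t)|$. At a zero violating (R1), $\varsigma$ cannot have a nonzero derivative. By Theorem \ref{thm:gmt}(1), this happens only for a null set of $s$. Thus (R1) holds for a.e.\ $w$, and we assume it from now on.

\textbf{Step 3:} We prove (R2). Let entry $i$ arrive at $\tau$, say from below. Take an earlier bump with $u=-u_\lambda$. As long as both entries are negative,
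\[
\tfrac d{dt}(x_{s,i}-x_i)=-(1-e^{-s\chi})\theta+O(\delta s).
\]
For small $s$ both are negative on the support of $\chi$. Integrating, we see that $x_{s,i}$ stays negative up to $\tau$ and that
\begin{equation}\label{delay}
x_{s,i}(\tau)\le-c\delta s .
\end{equation}
This removes an arrival at a point of $\Sigma$. It also removes a tangential arrival, that is, one with $f_i(\tau)+\theta(\tau)=0$. Indeed, by (R1) the zeros of $G_{i,s}$ near $\tau$ lie within $O(s)$ of $\tau$. In that range $f_{s,i}+\theta=O(s)$, so $x_{s,i}\le-c\delta s+O(s^2)<0$ at these zeros.

We may therefore assume that every arrival lies outside $\Sigma$ and has nonzero speed. For any bump and small $s$, entry $i$ then has exactly one arrival $\tau_s$ near $\tau$ from the same side, and $\tau_s-\tau=O(\delta s)$ by \eqref{small}. For a centered bump it follows that
\[
w_s(\tau_s)=w(\tau)+su+O(\delta s),\qquad x_s(\tau_s)=x(\tau)+O(\delta s).
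\]
This yields the following principle, on choosing $u$ with $u\cdot\nabla_w\Gamma\neq0$.
\begin{itemize}
\item[$(*)$] A relation $\Gamma(w(\tau),x(\tau))=0$ at an arrival is removable if $\Gamma$ is smooth near that point and $\nabla_w\Gamma\ne0$ there.
\end{itemize}
Applying $(*)$ to $\Gamma=|f_{i'}|-\theta$ for every $i'$ proves (R2).

\textbf{Step 4:} We prove (R3). Suppose that $i=(a,j)$ and $i'=(a',j')\ne i$ both arrive at $\tau$, moving in the directions $\sigma,\sigma'\in\{\pm1\}$. Their speeds are $\mathsf v=\sigma f_i+\theta$ and $\mathsf v'=\sigma'f_{i'}+\theta$. Integrating the equation of entry $i$ and using \eqref{small}, we find that an earlier bump shifts its arrival by
\[
-s\Big(\int\chi\Big)\big(u\cdot\nabla_w\log\mathsf v+O(\delta)\big)+O(s^2).
\]
The same formula holds for $i'$. So the coincidence is removable unless $\nabla_w\log\mathsf v=\nabla_w\log\mathsf v'$ at $\tau$.

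In that case the $\log\lambda$ components give $\mathsf v=\mathsf v'$. For the column $A_a$ we have
\[
\nabla_{A_a}f_{i'}=\alpha\big(\one_{a=a'}(b_{j'}-Ax_{j'})-x_{aj'}A_{a'}\big),
\]
and likewise for $f_i$. Equality of the $A_a$ components therefore reads
\[
\sigma b_j-\sigma'\one_{a=a'}\,b_{j'}=A(\tau)\,\ell(x(\tau))
\]
for a fixed linear map $\ell$. The left side is nonzero by (A2), so $\ell(x(\tau))\ne0$. Each row of this relation then has a nonzero gradient in $A$, and $(*)$ removes it.

\textbf{Step 5:} We exclude resonances. Let $(w,\xi)$ be regular, and let $\mathbf k\cdot\omega=0$ with $\mathbf k\in\mathbb Z^q\setminus\{0\}$. Let $l$ be the last index with $\mathbf k_l\ne0$. Write $\tau=\tau_l$, $i=i_l=(a,j)$ and $Z=z^\kappa(\tau-)$. Take $\delta$ smaller than the radius of the window of $\tau$.

By Lemma \ref{lem:stab}, $w_s$ is regular for small $s$ and has no other event in $[\tau-\delta,\tau+\delta]$. A bump changes nothing before $\tau-\delta$. In particular it leaves $\omega_1,\dots,\omega_{l-1}$ unchanged, and \eqref{tan} gives $Z_s=Z+O(\delta s)$. Hence $(*)$ also applies to relations involving these quantities. There are three cases.

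(i) Suppose $Z_i\ne0$. The resonance reads $\sum_{l'<l}\mathbf k_{l'}\omega_{l'}-\mathbf k_lZ_i/v_l=0$, where $|v_l|=|f_i|+\theta$. Its derivative in $\log\lambda$ is nonzero, so $(*)$ removes it.

(ii) Suppose $Z_i=0$ and $f_i(w(\tau),Z,b)\ne0$. Continue $z^\kappa$ past $\tau$ without a jump. Its $i$-th entry has a simple zero at $\tau$. The earlier bump of Step 3 does not alter the equation for $z^\kappa$, and $\tau_s\neq\tau$ by \eqref{delay}. So this bump removes the defect $Z_i=0$.

(iii) Suppose $Z_i=0$ and $A_a^\top(b_j-AZ_j)=0$ at $\tau$. The gradient of the last expression is $b_j-AZ_j$ in the column $A_a$, and $-Z_{a'j}A_a$ in each column $A_{a'}$ with $a'\ne a$. At a crossing $A_a\ne0$. If the gradient vanished, we would get $Z_j=0$ and then $b_j=0$, contrary to (A2). So $(*)$ removes this defect too.

By Step 1, each case occurs only on a $\gamma$-null set.
\end{proof}

\subsection{The limit law of backpropagation}

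\begin{theorem}[Deep-layer limit of backpropagation]\label{thm:bp}
Let $w_N\Rightarrow w\in\WS$. Consider either of the following cases.
\begin{itemize}
\item[(a)] (Random data) Assumption (A3) holds, $w$ is $\mu$-generic, $(\xi,y)\sim\mu$, and $\zeta=0$.
\item[(b)] (Random parameter) The batch $(\xi,y)$ is fixed, and $\zeta$ has a diffuse law on $\WS$.
\end{itemize}
Run the network with parameter $w_N+\zeta$ and the limit system with parameter $w+\zeta$. Put $X=(\xi,y,\zeta)$. Then:
\begin{itemize}
\item[(1)] for every integrable $\varphi(X)$ and every finite $0$--$1$ string $\epsilon$,
\[
\E\big[\varphi(X)\one\{\epsilon_N=\epsilon\}\big]\to\E\big[\varphi(X)\beta(\epsilon)\big];
\]
\item[(2)] $(X,g_N)$ converges in law to $(X,g^{\hat\epsilon})$, with the $L^2$ norm on gradients. Given $X$, the $\hat\epsilon_l$ are independent Bernoulli variables with means $\kappa_l$, and $\E[g^{\hat\epsilon}\mid X]$ is the true gradient $g^\kappa$;
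\item[(3)] in case (a), $\mathcal F$ is Fr\'echet differentiable at $w$ on $L^\infty$, and $\int g_N\,d\mu\to\nabla\mathcal F(w)$ in $L^2$.
\end{itemize}
\end{theorem}

\begin{proof}
For (1) in case (a), we may replace $\varphi$ by its conditional expectation given $\xi$, since masks do not depend on $y$. Condition on $\xi/|\xi|$. By (A3) and Proposition \ref{prop:ray}, the conditional expectations converge, and dominated convergence applies.

In case (b), let $s$ be uniform on $[1,2]$ and independent of $\zeta$, and put $\zeta'=\zeta-u_\lambda\log s$. The laws of $\zeta$ and $\zeta'$ have the same null sets. As $\varphi$ is an arbitrary integrable function, it suffices to prove (1) for $\zeta'$. By Theorem \ref{thm:generic}, $(w+\zeta',\xi)$ is a.s.\ generic. By \eqref{scale}, its masks are those for the parameter $w_N+\zeta$ and the input $s\xi$. Now condition on $\zeta$ and apply Proposition \ref{prop:ray}.

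Lemma \ref{lem:red} gives $\|g_N-g^{\epsilon_N}\|_{L^2}\to0$ a.s. On the event $\{q\le Q\}$ only finitely many strings occur, and this event exhausts the probability space as $Q\to\infty$. So (1) implies the convergence in (2). The conditional mean is given by \eqref{mean} and Lemma \ref{lem:true}.

For (3), note that all masks have norm at most one. Hence $|g_N|$ and $|g^\epsilon|$ are bounded by the integrable function $C(1+|\xi|^2+|y|^2)$, whatever the value of $q$. By \eqref{lip}, so are the difference quotients of $\mathcal L(x(T);y)$ in $w$. Lemma \ref{lem:true} and dominated convergence give
\begin{equation}\label{gradF}
\nabla\mathcal F(w)=\int g^\kappa\,d\mu\qquad\text{for every $\mu$-generic }w,
\end{equation}
with or without (A3). The same bound, (1) and \eqref{mean} give $\int g^{\epsilon_N}(t)\,d\mu\to\int g^\kappa(t)\,d\mu$ boundedly for a.e.\ $t$. Since $\int\|g_N-g^{\epsilon_N}\|_{L^2}\,d\mu\to0$, assertion (3) follows.
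\end{proof}

\begin{remark}
Averaging a derivative over the variable of differentiation gives convergence by integration by parts; this is the principle of randomized smoothing \cite{LL}. In (3) the parameter is fixed and only the data are averaged. The proximal step is essential here. For $\dot x=2-\sgn x$ with $x^0<0$, the explicit Euler scheme has derivative $1$ in $x^0$ almost everywhere, while the true derivative after the crossing is $1/3$.
\end{remark}

\section{Convergence properties of the training algorithm}\label{sec:train}

Let $(\xi^{(r)},y^{(r)})$, $r\ge0$, be batches with law $\mu$. Let $w^{(0)}$ be a random initialization, and let $\zeta^{(r)}$, $r\ge1$, be perturbations. All of these are independent. Starting from $w_N^{(0)}=w^{(0)}$, the $N$-layer network is trained by
\begin{equation}\label{sgd}
w_N^{(r+1)}=w_N^{(r)}-\eta_r\,\Pi\big[g_N(w_N^{(r)};\xi^{(r)},y^{(r)})+\nabla\mathcal H(\mathcal Q_Nw_N^{(r)})\big]+\zeta^{(r+1)} .
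\end{equation}
We consider two settings.
\begin{itemize}
\item[(T1)] (Layerwise parameters) $\Pi$ is the identity, and $w^{(0)}$ and the $\zeta^{(r)}$ have diffuse laws on $C^1([0,T];\R^d)$. The rates $\eta_r>0$ are arbitrary, and (A3) is not needed.
\item[(T2)] (Shared parameters) $\zeta^{(r)}=0$ and (A3) holds. $\Pi$ is the $L^2$ projection onto a finite dimensional subspace $V\subset\WS$. The law $\gamma$ of $w^{(0)}$ is diffuse, and its null sets are invariant under translation by $V$.
\end{itemize}
In (T1), the layer values follow ordinary minibatch or full-batch gradient descent with learning rate $\eta_r/h$, up to a perturbation that may be arbitrarily small. In (T2), $V$ may consist of constants, splines, or blockwise constant functions. The component of the initialization orthogonal to $V$ is not trained.

The limit algorithm replaces $g_N$ by the masked gradient:
\begin{equation}\label{lim}
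w^{(r+1)}=w^{(r)}-\eta_r\,\Pi\big[g^{\hat\epsilon^{(r)}}(w^{(r)};\xi^{(r)},y^{(r)})+\nabla\mathcal H(w^{(r)})\big]+\zeta^{(r+1)} .
\end{equation}
Here $\hat\epsilon^{(r)}$ is drawn afresh from the Bernoulli law $\beta$ of the pair $(w^{(r)},\xi^{(r)})$. In (T1), the set $\Sigma$ for $w^{(r+1)}$ is the event set of this pair. The masked gradient is piecewise $C^1$ with respect to it.

\begin{theorem}[Deep-layer limit of training]\label{thm:train}
Assume (T1). Alternatively, assume (T2) with every $\eta_r$ outside a countable set that depends only on $\gamma,\mu,V,\mathcal L,\mathcal H$. Then:
\begin{itemize}
\item[(1)] almost surely every $w^{(r)}$ is $\mu$-generic, so that \eqref{lim} is well defined and $\mathcal J$ is differentiable at every iterate;
\item[(2)] \eqref{lim} is an unbiased stochastic gradient method for the limit learning problem:
\[
\E\big[g^{\hat\epsilon^{(r)}}+\nabla\mathcal H(w^{(r)})\ \big|\ w^{(0)},\dots,w^{(r)}\big]=\nabla\mathcal J(w^{(r)});
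\]
\item[(3)] for every $R$, the sequence $(w_N^{(0)},\dots,w_N^{(R)})$ converges in law in $(L^2)^{R+1}$ to $(w^{(0)},\dots,w^{(R)})$ as $N\to\infty$, jointly with the batches and the perturbations.
\end{itemize}
\end{theorem}

\begin{proof}
A \emph{history} $\mathbf e=(\epsilon^{(0)},\dots,\epsilon^{(r-1)})$ is a list of finite $0$--$1$ strings. Let $w^{(r)}[\mathbf e]$ be the result of \eqref{lim} with these masks. It is defined when the preceding pairs are regular and the strings have the right lengths. We then call $\mathbf e$ admissible. There are countably many histories. For given initialization, batches and perturbations, finitely many of each length are admissible.

\textbf{Step 1:} We show that a.s.\ $w^{(r)}[\mathbf e]$ is $\mu$-generic for every admissible $\mathbf e$. In (T1), its conditional law given the preceding steps is a translate of a diffuse law, so Theorem \ref{thm:generic} applies.

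In (T2), it suffices to show that its law is absolutely continuous with respect to $\gamma$. We adapt an idea of Bianchi, Hachem and Schechtman \cite{BHS}. By Fubini's theorem and the invariance under $V$, a set is $\gamma$-null if and only if it meets $w+V$ in a Lebesgue null set for $\gamma$-a.e.\ $w$.

Fix a batch and a string $\epsilon$. Consider $\Psi(w)=\Pi[g^\epsilon(w)+\nabla\mathcal H(w)]$ on the open set of regular $w$ with the matching number of crossings. By Lemma \ref{lem:stab}, $\Psi$ is pointwise Lipschitz along $V$. By Theorem \ref{thm:gmt}(2), it has a derivative $K:V\to V$ at $\gamma$-a.e.\ point of this set.

For each $(w,\xi,y)$, the equation $\det(I-\eta K)=0$ has at most $\dim V$ roots. Hence it holds on a set of positive $\gamma\otimes\mu$ measure for only countably many $\eta$. We exclude these values, for all strings $\epsilon$. For any other $\eta$ and $\mu$-a.e.\ batch, the map $w\mapsto w-\eta\Psi(w)$ preserves each $w+V$ and has an invertible derivative $\gamma$-a.e. By Theorem \ref{thm:gmt}(2), preimages of $\gamma$-null sets are $\gamma$-null. Induction on $r$ gives the absolute continuity.

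This proves (1). Assertion (2) follows from \eqref{mean} and \eqref{gradF}.

\textbf{Step 2:} We attach a history to the network. Define $\mathbf e_N^{r}=(\epsilon_N^{(0)},\dots,\epsilon_N^{(r-1)})$ recursively. The string $\epsilon_N^{(r)}$ is the mask of the network $(w_N^{(r)},\xi^{(r)})$, read in the windows of the pair $(w^{(r)}[\mathbf e_N^r],\xi^{(r)})$. By Step 1 this pair is a.s.\ generic. We claim that, almost surely,
\begin{equation}\label{track}
w_N^{(r)}\Rightarrow w^{(r)}[\mathbf e]\quad\text{along every subsequence on which }\mathbf e^r_N=\mathbf e .
\end{equation}
This is trivial for $r=0$. If it holds for $r$, then Lemma \ref{lem:red} shows that $g_N-g^{\epsilon_N^{(r)}}$ is bounded and tends to zero locally uniformly off the event set. In (T1) this gives \eqref{track} for $r+1$. In (T2) the projection of this difference onto $V$ tends to zero uniformly, with the same conclusion.

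\textbf{Step 3:} We identify the law of the history. Let $X_r$ collect the initialization and all batches and perturbations of index at most $r$. Let $\beta(\mathbf e)$ be the product of the Bernoulli weights along an admissible history, and zero for other histories. We claim that
\begin{equation}\label{hist}
\E\big[\varphi(X_r)\one\{\mathbf e_N^{r+1}=\mathbf e\}\big]\to\E\big[\varphi(X_r)\beta(\mathbf e)\big]
\end{equation}
for every bounded measurable $\varphi$.

Write $\mathbf e=(\mathbf e',\epsilon)$, and let $\beta^{(r)}$ be the Bernoulli law of $(w^{(r)}[\mathbf e'],\xi^{(r)})$. Freeze all of $X_r$ except one variable. In (T1) this variable is $\zeta^{(r)}$, or $w^{(0)}$ if $r=0$. In (T2) it is the batch $(\xi^{(r)},y^{(r)})$. The history $\mathbf e_N^r$ does not depend on it. Along the $N$ with $\mathbf e_N^r=\mathbf e'$, \eqref{track} allows us to apply Theorem \ref{thm:bp}(1), in case (b) for (T1) and in case (a) for (T2). By dominated convergence,
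\[
\E\Big[\varphi(X_r)\one\{\mathbf e_N^r=\mathbf e'\}\big(\one\{\epsilon_N^{(r)}=\epsilon\}-\beta^{(r)}(\epsilon)\big)\Big]\to0 .
\]
This is \eqref{hist} for $r=0$. For $r\ge1$, \eqref{hist} follows by applying the induction hypothesis to $\E[\varphi(X_r)\beta^{(r)}(\epsilon)\mid X_{r-1}]$.

By \eqref{track} and the finiteness of the set of admissible histories, $\|w_N^{(r)}-w^{(r)}[\mathbf e_N^r]\|_{L^2}\to0$ a.s. The weights $\beta(\mathbf e)$ sum to one, and they form the conditional law of the history of \eqref{lim}. So \eqref{hist} can be summed over $\mathbf e$, which gives (3).
\end{proof}

\begin{corollary}[Small learning rates]
In (T2), let constant rates $\eta$ tend to zero along a sequence outside the exceptional set. Interpolate $r\eta\mapsto w^{(r)}$ linearly on a bounded time interval, and stop this curve when it leaves a fixed ball of $w^{(0)}+V$ centered at $w^{(0)}$. For $\gamma$-a.e.\ $w^{(0)}$, the laws of these curves are tight. Every limit solves $\dot w\in-\partial\mathcal J(w)$ until it reaches the boundary of the ball, where $\partial\mathcal J$ is the Clarke subdifferential on $w^{(0)}+V$.
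\end{corollary}

\begin{proof}
This is the usual stochastic approximation argument; compare \cite{BHS}. By Theorem \ref{thm:train}(2), each increment is $-\eta\Pi\nabla\mathcal J(w^{(r)})$ plus $\eta$ times a martingale difference. In the ball, the drift is bounded and the martingale differences are uniformly integrable. By truncation and Doob's inequality, the martingale part tends to zero uniformly in probability. This gives tightness. Finally, $\Pi\nabla\mathcal J(w^{(r)})\in\partial\mathcal J(w^{(r)})$, and $\partial\mathcal J$ is upper semicontinuous with compact convex values. So the inclusion passes to the limit.
\end{proof}

\begin{remark}
The masks add noise even in full-batch training, and their variances $\kappa_l(1-\kappa_l)$ do not scale with the size of $\zeta^{(r)}$. Kong and Tao \cite{KT} found that a prescribed small-scale oscillation in an objective can act as gradient noise. Here the oscillation is produced by the layers themselves.
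\end{remark}

\section{An explicit example}\label{sec:ex}

We show that the masks cannot be omitted. Take $m=n=J=1$, $A=\alpha=\lambda=1$, $b=3$, $x^0=-4$, $T=\log4$ and $\mathcal L=x^2/2$. The solution is $4-8e^{-t}$ up to $\tau=\log2$ and $2-4e^{-t}$ afterwards, so $x(T)=1$. There are no threshold times, and there is one crossing, with $v_1=4$ and $\kappa_1=1/2$. Before the crossing $z=3-7e^{-t}$, so $\omega_1=1/8$ and the pair is generic. Equation \eqref{adj} gives
\[
p^\epsilon(t)=\tfrac14\,\epsilon\,e^{t}\quad(t<\tau),\qquad p^\epsilon(t)=\tfrac14\,e^t\quad(t>\tau).
\]
By Lemma \ref{lem:red}, on $[0,\tau)$ the backpropagated gradient is asymptotically either zero or twice the true gradient. No subsequence converges to the true gradient.

This also affects local minimizers, in line with the observations of \cite{SA,NAD}. Restrict the learning problem to constant values of $c=\log\lambda$, and take $\mathcal H=7\lambda^2/(32T)$.

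\begin{proposition}
There is an open interval $U\ni0$ on which $\mathcal J'(c)>0$, and yet every point of $U$ is a limit of local minimizers of $\mathcal J_N$.
\end{proposition}

\begin{proof}
At $c=0$, the masked derivative of the objective in $c$ is
\[
-\int_0^Tp^\epsilon\sgn x\,dt+\frac7{16}=\frac\epsilon4-\frac1{16}.
\]
It is negative for $\epsilon=0$, and positive for $\epsilon=\kappa_1$ and for $\epsilon=1$. These signs and genericity persist on an interval $U$, so $\mathcal J'>0$ there.

Let $c_0\in U$. By Lemma \ref{lem:equi} and \eqref{scale}, for large $N$ the mask is $0$ on a set of positive measure in $(c_0-N^{-1/2},c_0)$. Likewise it is $1$ on a set of positive measure in $(c_0,c_0+N^{-1/2})$. By Lemma \ref{lem:red}, $\mathcal J_N'$ is negative at a point of the first set and positive at a point of the second. So $\mathcal J_N$ has a local minimizer between these points.
\end{proof}

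\begin{remark}
Crossings also occur with $x^0=0$ and constant parameters. Let $W=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, $\alpha A^\top b=(2,7)^\top$ and $T=1$. For $\lambda=0$ the first entry is $-1+\frac52e^{-t}-\frac32e^{-3t}$, which has a simple zero near $t=0.78$. Hence there is a crossing for all small $\lambda>0$.
\end{remark}

\section{Conclusion}\label{sec:con}

For the soft-thresholding FBS-network, the deep-layer limit of backpropagation is an adjoint equation with independent Bernoulli masks. Its error on a given batch does not vanish with depth, but has mean zero. As a result, training converges to an unbiased stochastic gradient method for the limit learning problem, although local minimizers of the network objective can accumulate at nonstationary points.

Our results give no rate in $N$, and they take $N\to\infty$ at a fixed number of training steps. They do not cover regularizers other than the $\ell^1$ norm. Without the perturbations $\zeta^{(r)}$, layerwise training and repeated passes over a finite training set remain open.

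\begin{thebibliography}{99}
\bibitem{LW1} X. Lin and C. Wu, Deep-layer limit and stability analysis of the basic forward-backward-splitting induced network (I), 2025.
\bibitem{LW2} X. Lin and C. Wu, Deep-layer limit and stability analysis of the basic forward-backward-splitting induced network (II): learning problems, arXiv:2605.27133.
\bibitem{GL} K. Gregor and Y. LeCun, Learning fast approximations of sparse coding, ICML, 2010.
\bibitem{E} W. E, A proposal on machine learning via dynamical systems, Commun. Math. Stat. 5 (2017), 1--11.
\bibitem{HR} E. Haber and L. Ruthotto, Stable architectures for deep neural networks, Inverse Problems 34 (2017), 014004.
\bibitem{TvG} M. Thorpe and Y. van Gennip, Deep limits of residual neural networks, Res. Math. Sci. 10 (2023).
\bibitem{AN} B. Avelin and K. Nystr\"om, Neural ODEs as the deep limit of ResNets with constant weights, arXiv:1906.12183.
\bibitem{SAP} M. E. Sander, P. Ablin and G. Peyr\'e, Do residual neural networks discretize neural ordinary differential equations?, arXiv:2205.14612.
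\bibitem{MWSB} P. Marion, Y.-H. Wu, M. E. Sander and G. Biau, Implicit regularization of deep residual networks towards neural ODEs, arXiv:2309.01213.
\bibitem{CCM} L.-P. Chaintron, L. Chizat and J. Maass, ResNets of all shapes and sizes: convergence of training dynamics in the large-scale limit, arXiv:2603.18168.
\bibitem{SA} D. E. Stewart and M. Anitescu, Optimal control of systems with discontinuous differential equations, Numer. Math. 114 (2010), 653--695.
\bibitem{NAD} A. Nurkanovi\'c, S. Albrecht and M. Diehl, Limits of MPCC formulations in direct optimal control with nonsmooth differential equations, European Control Conference, 2020.
\bibitem{LL} Q. Le Lidec, F. Schramm, L. Montaut, C. Schmid, I. Laptev and J. Carpentier, Leveraging randomized smoothing for optimal control of nonsmooth dynamical systems, arXiv:2203.03986.
\bibitem{FESD} A. Nurkanovi\'c, M. Sperl, S. Albrecht and M. Diehl, Finite elements with switch detection for direct optimal control of nonsmooth systems, arXiv:2205.05337.
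\bibitem{Fil} A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.
\bibitem{Ar} N. Aronszajn, Differentiability of Lipschitzian mappings between Banach spaces, Studia Math. 57 (1976), 147--190.
\bibitem{BHS} P. Bianchi, W. Hachem and S. Schechtman, Convergence of constant step stochastic gradient descent for non-smooth non-convex functions, arXiv:2005.08513.
\bibitem{KT} L. Kong and M. Tao, Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function, NeurIPS, 2020.
\bibitem{Fed} H. Federer, Geometric Measure Theory, Springer, 1969.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Background from measure theory}

The following are standard consequences of Stepanov's theorem and the area formula \cite[3.1.8, 3.1.9, 3.2.3]{Fed}.

\begin{theorem}\label{thm:gmt}
(1) A Lipschitz function on an interval maps the set where its derivative vanishes or does not exist onto a null set.

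(2) Let $O\subset\R^D$ be open, and let $F:O\to\R^D$ satisfy $\limsup_{v'\to v}|F(v')-F(v)|/|v'-v|<\infty$ at every $v\in O$. Then $F$ is differentiable almost everywhere. For every null set $\mathcal N$, the set of $v$ at which $F(v)\in\mathcal N$ and $DF(v)$ is invertible is null.
\end{theorem}

\subsection{Proof of Lemma \ref{lem:fwd}}

\begin{proof}
Write \eqref{net} as $x^{k+1}=x^k+h(f^k-\theta^k\sigma^k)$ with $\sigma^k\in\partial\|x^{k+1}\|_1$. The entries of $\sigma^k$ lie in $[-1,1]$. By the discrete Gronwall inequality, $|x^k|$ and $|x^{k+1}-x^k|/h$ are at most $C(1+|\xi|)$.

Along a subsequence, the linear interpolants therefore converge uniformly to some $x$, and the step functions with values $\sigma^k$ converge weakly-$*$ to some $\sigma$. We have $|\sigma_i|\le1$ and $\langle\sigma,x\rangle=\|x\|_1$ a.e., that is, $\sigma\in\partial\|x\|_1$. Since $\mathcal Q_Nw_N\to w$ boundedly in $L^1$, the limit solves \eqref{inc}.

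Subtract two copies of \eqref{inc} and multiply entry $i$ by $\sgn(\tilde x_i-x_i)$. The monotonicity of $\partial|\cdot|$ gives \eqref{mono}. Summing over $i$ and applying Gronwall's inequality gives \eqref{lip}. In particular the solution is unique, so the whole sequence converges.
\end{proof}

\end{document}
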